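# Multi-round Master-Worker Computing: a Direct Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master sends one task per round to $n$ workers, each of which may cheat, and then either verifies the answers or takes a vote. Fernández Anta, Georgiou, Mosteiro and Pareja studied this system as a repeated game. Their main theorem bounds the error probability of the master and gives the expected utilities of all participants. It assumes that $n>2$, that verification is frequent enough, and that the workers comply with an agreed cheating probability below $1/2$.

We give a short, self-contained proof under the same parameter conditions. It rests on a comparison of signs and a count of subsets, and uses neither Chernoff bounds nor a folk theorem. We correct the printed formula for the utility of the master, and we make explicit that the guarantees concern rounds without peer punishment. Both adjustments are necessary. As a complement, we show that a simpler punishment rule makes compliance a Nash equilibrium for long-run average expected payoffs, provided that the agreed payoff is at least the minmax payoff.

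## I. Introduction

*Motivation and prior work.* A master that outsources computations cannot count on its workers to perform them, because a made-up answer is cheaper than a correct one. Voting, occasional verification, rewards and fines are the usual remedies; see [2] for a game-theoretic treatment of a single round. Fernández Anta, Georgiou, Mosteiro and Pareja [1] considered an unbounded sequence of rounds, in which the workers agree on a behavior and threaten to punish departures from it. Their main result, Theorem 6 of [1], concerns an agreement to cheat with a fixed probability.

The proof in [1], the only one we know, invokes three lemmas and the Nash folk theorem [3]. Two lemmas apply Chernoff bounds, one to the test that detects deviations and one to the vote. The longest finds the minmax payoff by expanding the utilities of mixed strategies into binomial sums and optimizing over them.

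*Our approach.* We compare payoffs before averaging them. Under the hypotheses of the theorem, cheating has negative payoff and honesty has non-negative payoff, whatever the other workers do. The minmax payoff can then be read off. For the vote, half of all sets of workers are majorities, and each of them is unlikely to be the set of cheaters. The detection test needs no analysis, because the conclusions do not depend on which test is used.

*Contribution.*

- We prove the main theorem of [1] on its whole parameter range (Section IV), together with the minmax and enforceability claims made in its proof. The entire argument is Lemmas 2 and 3 and the proof of Theorem 4. The Appendix justifies the two adjustments to the statement.
- We obtain the pure-strategy theorem of [1] in a few lines from the same payoff formulas (Section III).
- The main theorem takes compliance as a hypothesis. When the agreed payoff is at least the minmax payoff, we remove that hypothesis by replacing the detection test with a single counter (Section V). The main proof does not use this section.

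*Other related work.* The counting argument in Lemma 3 is the classical Bhattacharyya bound for a repetition code; see [4]. The idea of Section V, to punish when a cumulative record leaves a slowly widening band, goes back to work on repeated moral hazard by Radner [5] and by Rubinstein and Yaari [6]. Capitaine et al. [7] recently used statistical tests to obtain approximate equilibria of discounted games in which individual actions are observed. We claim neither technique as new.

## II. Model

*The master-workers framework.* The model is that of [1]. In each round, each of $n$ workers is either *honest* or *cheats*, and all cheaters return the same incorrect value. With probability $q$ the master verifies. It then rewards the honest workers, fines each of the $k$ cheaters $kP$, and obtains the correct answer unless $k=n$. Otherwise it accepts the majority answer and rewards those who gave it, breaking a tie with a fair coin.

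Table I lists the payoffs, all non-negative. Our $p$ and $q$ are the $p_{\mathcal C}$ and $p_{\mathcal V}$ of [1].

| Here | In [1] | Meaning |
|---|---|---|
| $B$ | $WB_{\mathcal A}$ | reward of a worker |
| $C$ | $WC_{\mathcal T}$ | cost of computing the task |
| $P$ | $WP_{\mathcal C}$ | unit of the fine |
| $M_R$ | $MB_{\mathcal R}$ | master's gain from a correct answer |
| $M_W$ | $MP_{\mathcal W}$ | master's loss from accepting an incorrect answer |
| $M_A$ | $MC_{\mathcal A}$ | master's cost per reward |
| $M_V$ | $MC_{\mathcal V}$ | master's cost of verifying |

*Table I. Payoffs.*

Let $w(k)$ be the probability that a side with $k$ workers wins the vote. It is $0$, $1/2$ or $1$ according as $k<n/2$, $k=n/2$ or $k>n/2$. Hence
$$w(k)\le 2k/n,\qquad w(k)+w(n-k)=1. \tag{1}$$
If $j$ of the other workers cheat, the expected payoffs of cheating and of being honest are, respectively,
$$c(j)=(1-q)B\,w(j+1)-qP(j+1),\qquad h(j)=qB-C+(1-q)B\,w(n-j). \tag{2}$$
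With $k$ cheaters, the expected payoff of the master is (cf. [1, Table III])
$$\begin{aligned}
&M_R\mathbf 1_{k<n}-M_V+k^2P-(n-k)M_A &&\text{if it verifies,}\\
&w(n-k)\big(M_R-(n-k)M_A\big)-w(k)\big(M_W+kM_A\big) &&\text{otherwise.}
\end{aligned}\tag{3}$$

*The repeated game framework.* The rounds go on forever. The *long-run payoff* of a worker is the upper limit, as $T\to\infty$, of its expected average payoff over the first $T$ rounds. A strategy profile is a *Nash equilibrium* if no worker can raise its long-run payoff by deviating alone. The *minmax payoff* is the lowest one-round expected payoff to which the others can hold a worker that plays a best response. A payoff at least this large is *enforceable*.

## III. Counting Distinct Answers (pure strategies)

In Algorithms 1 and 2 of [1], the master announces the number of distinct answers. The workers are honest until this number exceeds one, and cheat from then on. The following is Theorem 2 of [1], without its hypothesis $P>C$ and without its upper bound on $q$.

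**Theorem 1.** *If $B>C$ and $q>C/(B+P\lceil n/2\rceil)$, this behavior is a Nash equilibrium. In every round the master obtains the correct answer, each worker has utility $B-C$, and the master has expected utility $M_R-nM_A-qM_V$.*

*Proof.* If nobody deviates, nobody ever cheats, and (2) and (3) give the utilities. No deviation helps, because $B-C$ is the largest payoff in (2). Indeed, $h(j)\le B-C$, a cheater in a strict minority gets at most $0$, and any other cheater gets at most $B-q(B+P\lceil n/2\rceil)<B-C$. ∎

## IV. Counting Incorrect Answers (mixed strategies)

In Algorithms 3 and 4 of [1], the master announces the answers and their multiplicities. Workers can check answers at no cost, so they learn the number of cheaters. In each round every worker cheats independently with an agreed probability $p$, until a common test applied to the past counts raises an alarm. From then on the workers apply *peer punishment*, that is, they always cheat.

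We call a round *regular* if peer punishment is not in force in it. The test of [1] is recalled in the Appendix, but this section is valid for any test.

We begin with the minmax payoff.

**Lemma 2.** *Let $n>2$, $B>0$, and*
$$q>\frac{2B}{2B+nP},\qquad q\ge \frac CB. \tag{4}$$
*Put $v=qB-C$. Then $c(j)<0\le v\le h(j)$ for $0\le j\le n-1$. The minmax payoff is $v$, and it is attained when all the other workers cheat.*

*Proof.* The first condition says that $2(1-q)B/n<qP$. So, by (1) and (2),
$$c(j)\le (j+1)\big(2(1-q)B/n-qP\big)<0.$$
The second condition says that $v\ge0$, and (2) gives $h(j)\ge v$. Thus honesty secures $v$ against any behavior of the others. If they all cheat, the best response earns $h(n-1)=v$, because $w(1)=0$. ∎

Next we bound the probability that the cheaters win the vote. Write $b_k=\binom nk p^k(1-p)^{n-k}$.

**Lemma 3.** *Let*
$$0<\xi\le1,\qquad 0<p<\frac1{2(1+\xi)},\qquad \eta=e^{-n\xi^2/(6(1+\xi))}. \tag{5}$$
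*Then $m=\sum_{k=0}^n b_kw(k)$ satisfies $p^n\le m\le\eta/2$.*

*Proof.* The term $k=n$ gives the lower bound. Since $p<1/2$, a given set of at least $n/2$ workers is the set of cheaters with probability at most $(p(1-p))^{n/2}$. Pairing each set $F$ of workers with its complement gives $\sum_F w(|F|)=2^{n-1}$. Hence
$$m\le 2^{n-1}\big(p(1-p)\big)^{n/2}=\tfrac12\big(1-(1-2p)^2\big)^{n/2}\le\tfrac12e^{-n(1-2p)^2/2}.$$
This is at most $\eta/2$, because $1-2p>\xi/(1+\xi)$ and $2(1+\xi)^2\le6(1+\xi)$. ∎

We can now prove the main theorem. Parts (a)–(c) are the conclusions of [1, Theorem 6], with (b) corrected. Part (d) is the incentive argument that accompanies them there.

**Theorem 4.** *Let $n>2$, $B>0$ and $\varphi>0$. Assume (4), (5), and*
$$q\ge\frac{\eta-\varphi}{\eta-p^n}. \tag{6}$$
*If the workers comply with the mechanism, then (a)–(c) hold in every regular round, conditionally on the past.*

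*(a) The master obtains the correct answer with probability at least $1-\varphi$.*

*(b) The expected utility of the master is*
$$\begin{aligned}
U_M={}&q\Big((1-p^n)M_R-M_V+np\big(1+(n-1)p\big)P-n(1-p)M_A\Big)\\
&+(1-q)\sum_{k=0}^n b_k\Big(w(n-k)\big(M_R-(n-k)M_A\big)-w(k)\big(M_W+kM_A\big)\Big).
\end{aligned}$$

*(c) Let $Y\sim\mathrm{Bin}(n-1,p)$, $\alpha=\mathbb E\,w(Y+1)$ and $\beta=\mathbb E\,w(n-Y)$. The expected utility of each worker is*
$$U=\big(p(1-q)\alpha+(1-p)q(1-\beta)+(1-p)\beta\big)B-pq\big(1+(n-1)p\big)P-(1-p)C.$$

*(d) Moreover, a unilateral deviation that almost surely raises the alarm has long-run payoff at most the minmax payoff $v=qB-C$. So it earns no more than $U$ whenever $U$ is enforceable. If $q<1$, then $U>v$ for all sufficiently small $p$.*

*Proof.* In a regular round, the number of cheaters is $X\sim\mathrm{Bin}(n,p)$. The number of cheaters other than a given worker is distributed as $Y$ and is independent of that worker's action.

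(a) By Lemma 3 we have $\eta>p^n$, so (6) says that $qp^n+(1-q)\eta\le\varphi$. The master fails if it verifies and everybody cheats, or if it does not verify and the cheaters win the vote. By Lemma 3 again, this has probability
$$qp^n+(1-q)m\le\varphi-(1-q)\eta/2\le\varphi. \tag{7}$$

(b) Average (3) over $k=X$, using $\Pr(X=n)=p^n$, $\mathbb EX=np$ and $\mathbb EX^2=np(1+(n-1)p)$.

(c) We have $U=p\,\mathbb E\,c(Y)+(1-p)\,\mathbb E\,h(Y)$, and (2) gives
$$\mathbb E\,c(Y)=(1-q)\alpha B-q\big(1+(n-1)p\big)P,\qquad \mathbb E\,h(Y)=\big(q(1-\beta)+\beta\big)B-C.$$

(d) By Lemma 2, the deviator expects at most $v+B\Pr(\text{round } t\text{ is regular})$ in round $t$, and this tends to $v$. As $p\to0$, $U$ tends to $h(0)=B-C$, which exceeds $v$ if $q<1$. ∎

For odd $n$, the numbers $\alpha$, $1-\beta$ and $\beta$ are the probabilities that $Y\ge\frac{n-1}2$, $Y>\frac{n-1}2$ and $Y\le\frac{n-1}2$. These are the $p_{\ge h}$, $p_{>h}$ and $p_{\le h}$ of [1], so (c) is the formula printed there. The summation limits in [1] presuppose that $n$ is odd, whereas Theorem 4 also covers even $n$.

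## V. One Counter Enforces Compliance (mixed equilibria)

The proof of the main theorem is complete. We now ask when rational workers would comply. The folk theorem used in [1] assumes that deviations are observed, but here the workers see only the number $X_t$ of cheaters in each round $t$.

By Lemma 2, a worker can gain in a regular round only by cheating *less* than agreed. It is therefore enough to keep track of the shortfall of incorrect answers. For $q<1$, put
$$\gamma=(1-q)\eta/2,\qquad g(t)=t^{2/3}\sqrt{n/\gamma}.$$

> **Algorithm 1: Worker algorithm with one counter.** The master is unchanged.
>
> Set $Z_0=0$. In each round $t=1,2,\dots$:
>
> - If $Z_{t-1}\le g(t)$ (a regular round), cheat with probability $p$ and then set $Z_t=Z_{t-1}+np-X_t$.
> - Otherwise (a punishment round), cheat and set $Z_t=Z_{t-1}$.

**Theorem 5.** *Assume the parameter conditions of Theorem 4. If $U\ge v$, then $q<1$ and Algorithm 1 is a Nash equilibrium with long-run payoff $U$. In this equilibrium the master obtains the correct answer in each round with unconditional probability at least $1-\varphi$. If $U<v$, no Nash equilibrium gives a worker long-run payoff $U$.*

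*Proof.* The last claim holds because permanent honesty secures $v$. Let $U\ge v$. Then $q<1$, since $q=1$ would give $h\equiv v$ and hence $U<v$ by Lemma 2.

Suppose first that all workers comply. Given the past, each increment of $Z$ has mean $0$ and variance at most $n$. So $\mathbb EZ_{t-1}^2\le nt$, and by Chebyshev's inequality round $t$ is a punishment round with probability at most
$$nt/g(t)^2=\gamma t^{-1/3}.$$
Thus the expected payoff in round $t$ tends to $U$. By (7), the master fails in round $t$ with probability at most $(\varphi-\gamma)+\gamma=\varphi$.

Now let one worker use an arbitrary strategy, and let $u_t$ be its payoff in round $t$. Put $D=\mathbb E\,h(Y)-\mathbb E\,c(Y)$, which is positive by Lemma 2. Condition on the past. If the round is regular and the worker cheats with probability $x$, then it expects $U+D(p-x)$, while the expected increment of $Z$ is $p-x$. In a punishment round it expects at most $v\le U$, and $Z$ does not move. Therefore
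$$\mathbb Eu_t\le U+D\,\mathbb E(Z_t-Z_{t-1}).$$
The counter can rise in round $t$ only from a value at most $g(t)$, and then by at most $n$. So $Z_T\le g(T)+n$ always. Summing over $t$,
$$\frac1T\sum_{t=1}^T\mathbb Eu_t\le U+D\,\frac{g(T)+n}{T},$$
and the right-hand side tends to $U$. ∎

## VI. Conclusions

The main theorem of [1], in its corrected form, follows from the payoff formulas and two elementary estimates. The sign comparison also shows that, under (4), honesty is strictly dominant in a single round. The role of peer punishment is thus to keep workers from being more honest than agreed, and one counter achieves this whenever the agreed payoff is enforceable. That last result relies on long-run averaging, and we make no claim for discounted payoffs or for coalitions.

## References

[1] A. Fernández Anta, C. Georgiou, M. A. Mosteiro and D. Pareja, "Multi-round master-worker computing: a repeated game approach," arXiv:1508.05769, 2015. Also in *Proc. 35th IEEE SRDS*, 2016, pp. 31–40. All numbering and comments here refer to the arXiv version.

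[2] A. Fernández Anta, C. Georgiou and M. A. Mosteiro, "Algorithmic mechanisms for reliable Internet-based computing under collusion," arXiv:1307.1650, 2013.

[3] M. J. Osborne and A. Rubinstein, *A Course in Game Theory*. MIT Press, 1994.

[4] A. J. Viterbi and J. K. Omura, *Principles of Digital Communication and Coding*. McGraw-Hill, 1979.

[5] R. Radner, "Monitoring cooperative agreements in a repeated principal-agent relationship," *Econometrica*, vol. 49, no. 5, pp. 1127–1148, 1981.

[6] A. Rubinstein and M. E. Yaari, "Repeated insurance contracts and moral hazard," *Journal of Economic Theory*, vol. 30, pp. 74–97, 1983.

[7] A. Capitaine, A. Scheid, E. Boursier, A. Durmus and M. I. Jordan, "Test-then-punish: a statistical approach to repeated games," arXiv:2603.05619, 2026.

## Appendix

We explain the two differences between Theorem 4 and the statement printed in [1].

*The utility of the master.* The printed formula differs from (b) in three terms. In each of them it also disagrees with the model and with Table III of [1].

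1. On verification it credits $M_R$ instead of $(1-p^n)M_R$, although no correct answer is obtained when everybody cheats.
2. It counts fines of $npP$ instead of $np(1+(n-1)p)P$, although $k$ cheaters pay $k^2P$ in total.
3. When $k$ cheaters lose the vote it charges $kM_A$ instead of $(n-k)M_A$, although the majority is rewarded.

The printed formula is false in general. Take $n=3$, $q=\xi=1$, $p=1/5$, $\varphi=1/2$, $B=P=1$, and all other payoffs zero. All hypotheses hold, and the utility of the master consists of the fines alone. Their expectation is $\mathbb EX^2=21/25$, while the printed formula gives $3/5$.

*Regular rounds and compliance.* The theorem in [1] assumes that workers comply when punishment is "stochastically consistent", a term not defined there. If this means that compliant workers are never punished, then every round is regular and Theorem 4 applies to all rounds. If false alarms are allowed, punishment rounds must be excluded, since everybody cheats in them and the master cannot obtain the correct answer.

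Neither this exclusion nor the compliance hypothesis can be dropped for Algorithm 4 of [1] as printed. Its test has a parameter $\varepsilon$ and uses the window lengths $r\le\lfloor3np\ln(1/\varepsilon)\rfloor$ for which $\delta_r=\sqrt{3\ln(1/\varepsilon)/(rnp)}<1$. It raises the alarm if the last $r$ counts are all at least $(1+\delta_r)np$, or all at most $(1-\delta_r)np$. There are two cases.

- If such an $r$ exists, then $r$ consecutive rounds without cheaters raise the alarm. Each fresh block of $r$ rounds therefore raises it with probability at least $(1-p)^{nr}$, so compliant workers raise it almost surely. The unconditional success probability of the master then tends to $0$, and the long-run payoff of a worker is $c(n-1)<0\le v$.
- If no such $r$ exists, nobody is ever punished, and a worker that is always honest earns $\mathbb E\,h(Y)>U$.

In both cases permanent honesty is a profitable deviation. This is why Theorem 5 uses a different punishment rule.
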